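# Optimal Quadratic Regulation of Switched Linear Systems Is Not Generically Tractable

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies whether the discrete-time linear quadratic regulation problem for switched linear systems (DLQRS) can be solved efficiently for generic data, a question left open by Zhang and Hu. For every state dimension n ≥ 6, we construct a nonempty open set of systems, with n inputs and a fixed number of modes, in which the systems whose exact DLQRS problem is NP-complete are dense. Each of these systems is hard by itself: the input consists only of the horizon, the initial state and a cost threshold. It follows that, unless P = NP, the optimal cost of a Baire generic system in this open set cannot be computed in time polynomial in the horizon, the size of the initial state and the number of required digits. We also show that, already for second-order single-input systems, there is an open set on which exact pruning removes no Riccati matrix at any horizon.

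## 1 Introduction

The DLQRS problem asks for the mode sequence and the continuous input that jointly minimize a quadratic cost. Zhang and Hu [1] showed that its value function is the minimum of finitely many quadratic forms, one for each mode sequence, and gave an algorithm that discards redundant forms. On their randomly generated examples very few forms survived. They therefore proposed to prove the *generic solvability* of the problem, for second-order systems and in general dimension.

The proposal is plausible. When the horizon is long, late decisions have an exponentially small effect on the cost, so a hard instance seems to need a large number of very accurate ties. A system of fixed size has only finitely many parameters, and one would expect a small perturbation to destroy these ties for good. The focus of this paper is on showing that this expectation can fail throughout an open set of systems.

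General algorithms with performance guarantees give near-optimal solutions, through convergence of the value iteration [2], relaxed dynamic programming [3] or tree search [4]. On the negative side, related finite-horizon problems without continuous input are NP-hard when the dimension is part of the input [5, 6]. Berger [7] has constructed systems whose infinite-horizon value function is non-differentiable on a dense set. These negative results concern specially chosen matrices, and they leave room for an efficient exact method on an open dense set of systems of each fixed size.

The contributions of this paper are the following. First, for each n ≥ 6 we find an open set of systems, with n inputs and a large but fixed number of modes, in which individually NP-complete systems are dense (Theorem 1). Unless P = NP, no open dense class of systems of that size is therefore exactly solvable in polynomial time, whatever the algorithm. Secondly, under the same hypothesis, the polynomially solvable systems form a meagre subset of this open set (Theorem 2). Finally, for every n ≥ 2, at least two modes and any number of inputs, exact pruning removes nothing on an open set of systems (Theorem 3). The first two results concern exact or high-precision solution, and genericity in the topological sense. They do not decide whether some algorithm is efficient for Lebesgue almost every system.

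Several ideas are borrowed. The encoding of Post's correspondence problem by matrices goes back to Paterson [8]. Deriving generic behavior from a locally dense degeneracy follows Newhouse [9]. The covering argument of Lemma 5 is the mechanism of the blenders of Bonatti and Díaz [10]; see [11] for symplectic blenders and [12] for related constructions on flag manifolds. The new step is to use these tools to create exponentially many exact ties between *optimal* mode sequences, and to program the way in which the ties are broken.

This paper is organized as follows. The problem is formulated in Section 2. Section 3 derives two formulas for the cost of a mode sequence. The open set is constructed in Sections 4 and 5, and the complexity results are proved in Section 6. Section 7 gives the examples on pruning, and Section 8 concludes.

## 2 Problem Formulation

Consider the dynamics and cost

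$$x(t+1)=A_{w_t}x(t)+B_{w_t}u(t),\qquad x(N)^TQ_fx(N)+\sum_{t=0}^{N-1}\big(x(t)^TQ_{w_t}x(t)+u(t)^TR_{w_t}u(t)\big),$$

where $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^p$, and each $w_t$ is one of $M$ modes. A *system* is a tuple $\Sigma=((A_i,B_i,Q_i,R_i)_i,Q_f)$ with positive definite weights. Systems of a given size form an open subset of a Euclidean space. For a symmetric matrix $Y$ we write $Y[y]=y^TYy$.

For a word $w=w_0\cdots w_{N-1}$, the minimum over $u$ of the cost from $x$ is $J_w(x)=P_w[x]$, where

$$P_w=\rho_{w_0}\circ\cdots\circ\rho_{w_{N-1}}(Q_f),\qquad \rho_i(P)=Q_i+A_i^TPA_i-A_i^TPB_i(R_i+B_i^TPB_i)^{-1}B_i^TPA_i .$$

The value function is $V_N(x)=\min_wJ_w(x)$.

**Problem 1 (exact DLQRS problem for a fixed rational system).** Given $N$ in unary, a rational vector $x$ and a rational number $c$, decide whether $V_N(x)\le c$.

This problem is in NP, since $J_w(x)$ is found by solving a rational linear system of polynomial size. For real data we use the oracle model of [13].

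**Definition 1.** An *oracle* for $\Sigma$ answers a unary query $j$ with multiples of $2^{-j}$ that differ from the entries of $\Sigma$ by less than $2^{-j}$. The system is *polynomially solvable* if some oracle Turing machine, given any oracle for $\Sigma$, a rational $x$, and $N,k$ in unary, computes $V_N(x)$ within $2^{-k}$ in polynomial time. The machine and the polynomial may depend on $\Sigma$.

Our source of hardness is the standard reduction to the modified Post correspondence problem, applied to a fixed nondeterministic polynomial-time machine for satisfiability.

**Lemma 1 (see [14, Section 5.2]).** There are fixed pairs $(\alpha_i,\beta_i)$, $1\le i\le q$, of strings over $\{1,2\}$ with the following property. From a Boolean formula one can compute in polynomial time strings $\alpha_0,\beta_0$ over $\{1,2\}$ and a unary integer $L$ such that the equation

$$\alpha_0\alpha_{i_1}\cdots\alpha_{i_l}=\beta_0\beta_{i_1}\cdots\beta_{i_l},\qquad 1\le i_1,\dots,i_l\le q,\tag{1}$$

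has a solution with $l\le L$ if the formula is satisfiable, and has no solution of any length otherwise.

Until Section 7, fix $n=p\ge6$ and put $d=n-2$. Let $\langle\alpha\rangle$ be the decimal value of a string. Let $O_i$ be the $d\times d$ matrix that replaces $y_1$ and $y_2$ by

$$10^{|\alpha_i|}y_1+\langle\alpha_i\rangle y_3\quad\text{and}\quad 10^{|\beta_i|}y_2+\langle\beta_i\rangle y_3$$

and keeps the other coordinates. Define the nondegenerate form

$$H[y]=2(y_1-y_2)^2-y_3^2+y_4(y_1+y_2)+\sum_{j\ge5}y_j^2 .$$

For $y^0=(\langle\alpha_0\rangle,\langle\beta_0\rangle,1,0,\dots,0)$ we have

$$H[O_{i_l}\cdots O_{i_1}y^0]=-1\ \text{ if (1) holds},\qquad H[O_{i_l}\cdots O_{i_1}y^0]\ge1\ \text{ otherwise}.\tag{2}$$

## 3 The Cost of a Switching Sequence

Assume that the $A_i$ are invertible, and put $G_i=B_iR_i^{-1}B_i^T$. The *extremal* of $w$ from $x$ is the sequence $z_t=(x_t,\lambda_t)$, where $x_t$ is the optimal trajectory for the word $w$ and $\lambda_t=P_{w_t\cdots w_{N-1}}x_t$. It satisfies $\lambda_N=Q_fx_N$ and $z_{t+1}=\Phi_{w_t}z_t$, where

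$$\Phi_i=\begin{pmatrix}I&-G_i\\0&I\end{pmatrix}\begin{pmatrix}A_i&0\\0&A_i^{-T}\end{pmatrix}\begin{pmatrix}I&0\\-Q_i&I\end{pmatrix}.\tag{3}$$

We write $\Phi_w=\Phi_{w_{N-1}}\cdots\Phi_{w_0}$. These matrices preserve the symplectic form $\omega(z,z')=x^T\lambda'-\lambda^Tx'$, and $\Phi_i^{-1}$ maps the graph of $P$ to the graph of $\rho_i(P)$.

Conversely, a symplectic matrix with invertible lower right block has a unique factorization (3), whose factors are rational functions of its entries. Suppose $B_i$ is invertible. Then every small symplectic perturbation of $\Phi_i$ comes from a small perturbation of the mode: keep $B_i$ and put $R_i=B_i^TG_i^{-1}B_i$. This operation preserves rationality.

**Lemma 2.** Let $w,w'$ be words of length $N$ that agree before time $t$. Let $P,P'$ be the Riccati matrices of their remaining parts, and let $(x_t,\lambda_t)$ belong to the extremal of $w$ from $x$. Then

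$$J_{w'}(x)-J_w(x)\ge\lambda_t^T(P^{-1}-P'^{-1})\lambda_t.\tag{4}$$

*Proof.* Let $\Gamma$ be the running cost of the extremal before time $t$. Its first $t$ inputs are stationary for, and hence minimize, the convex function "running cost before $t$, plus $2\lambda_t^Tx(t)$". Thus

$$J_{w'}(x)\ge\Gamma+2\lambda_t^Tx_t+\min_y\,(P'[y]-2\lambda_t^Ty).$$

The minimum equals $-P'^{-1}[\lambda_t]$. Also $J_w(x)=\Gamma+\lambda_t^Tx_t$ and $\lambda_t^Tx_t=P^{-1}[\lambda_t]$. ∎

Number the unit vectors of $\mathbb R^n$ as $e_0,\dots,e_{n-1}$, and use the basis

$$s_j=(e_j,e_j),\qquad r_j=(-e_j/2,\ e_j/2)$$

of $\mathbb R^{2n}$. For $z=\sum_j(a_js_j+b_jr_j)$ we have $x=a-b/2$, $\lambda=a+b/2$ and $\omega(z,z')=a^Tb'-b^Ta'$. A symplectic matrix is called diagonal if it is diagonal in this basis.

Suppose the graphs of $P,P'$ are $\{b=Ya\}$ and $\{b=Y'a\}$, with $\|Y'\|\le1$. Substituting $\lambda_t=(I+Y/2)a$ shows that the right side of (4) equals

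$$a^Tv-v^T(2I+Y')^{-1}v\ \ge\ a^Tv-|v|^2,\qquad v=(Y'-Y)a.\tag{5}$$

The ties will come from the isotropic plane $\Pi=\operatorname{span}(s_0,r_1)$. Its $\omega$-orthogonal is $\Pi^\omega=\{a_1=b_0=0\}$, and $\Pi^\omega/\Pi=\mathbb R^d\times\mathbb R^d$ has coordinates $(\bar a,\bar b)=(a_j,b_j)_{j\ge2}$. The *reduction* of a subspace is the image of its intersection with $\Pi^\omega$ in this quotient. Reduction by another isotropic plane is defined in the same way.

Let $\mathcal P$ be the group of symplectic matrices $g$ that preserve $\Pi$ and act on the quotient as $\operatorname{diag}(\pi(g),\pi(g)^{-T})$ for some $\pi(g)\in GL_d$. This group is the semidirect product of $\ker\pi$ and the copy of $GL_d$ acting on $(\bar a,\bar b)$. The kernel is the semidirect product of $GL_2$ and a unipotent group defined over $\mathbb Q$, so its rational points are dense. Hence an element $g\in\mathcal P$ can be approximated by rational elements of $\mathcal P$, and their images under $\pi$ can be any rational approximations of $\pi(g)$.

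Put

$$L_*=\operatorname{span}(s_0,s_1)\oplus\{(\bar a,\bar b):\bar b=H\bar a\}.$$

By Witt's theorem, the stabilizer of $\Pi$ acts transitively on the Lagrangian subspaces that meet $\Pi$ in a line. Consequently $\ker\pi$ maps any such subspace to the direct sum of $\operatorname{span}(s_0,s_1)$ and its reduction. If that reduction is the graph of a matrix congruent to $H$, the subspace is therefore $gL_*$ for some $g\in\mathcal P$.

**Lemma 3.** Let $f,f'$ be symplectic, with $f\{a=0\}=\{x=0\}$ and $f'L_*=\operatorname{graph}Q_f$. For $y\in\mathbb R^d$, let $(x(y),\lambda(y))$ be the image under $f$ of the vector with $a=(1,0,y)$ and $b=0$. Put $c(y)=x(y)^T\lambda(y)$. If $g=f'^{-1}\Phi_wf$ belongs to $\mathcal P$, then

$$J_w(x(y))=c(y)+H[\pi(g)y].\tag{6}$$

Moreover, the extremal of $w$ from $x(0)$ ends at a nonzero multiple of $f's_0$.

*Proof.* The extremal starts at $f(a,b)$, where $a=(1,0,y)$ and $(a,b)$ lies in the Lagrangian subspace $g^{-1}L_*=f^{-1}\operatorname{graph}P_w$. This subspace meets $\{a=0\}$ trivially and contains $g^{-1}s_0\in\Pi$. Hence $g^{-1}s_0$ is a nonzero multiple of some $s_0+\theta r_1$. For $y=0$ the latter vector is $(a,b)$, which proves the last claim.

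For any $y$, the identity $\omega((a,b),s_0+\theta r_1)=0$ gives $b_0=0$. So $(a,b)\in\Pi^\omega$, and reducing the condition $g(a,b)\in L_*$ gives $\bar b=\pi(g)^TH\pi(g)y$. Since $f(0,b)$ has zero $x$-component,

$$x_0^T\lambda_0=c(y)+\omega(f(a,0),f(0,b))=c(y)+y^T\bar b.\qquad∎$$

All words satisfying the hypothesis of Lemma 3 thus tie at $x(0)$, and nearby the ties are broken by an expression of the form (2). It remains to arrange this hypothesis by arbitrarily small perturbations, and to make all other words more expensive.

## 4 An Open Set of Switched Systems

The open set $\mathcal U$ will be a neighborhood of a model system. The constants are chosen in the following order: an integer $m$ and a number $\varepsilon\in(0,1/8]$, both depending only on $n$; small positive numbers $\sigma_0,\delta,\tau$; a large integer $K_0$; and finally the size of $\mathcal U$. Lemmas 4–9 hold when each choice is sufficiently small, or large, in terms of the earlier ones.

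### 4.1 A Graph of Switching Sequences

Gaussian elimination writes every matrix of $SL_d(\mathbb Q)$ as a product of a bounded number of rational unitriangular matrices. In addition,

$$\begin{pmatrix}t&0\\0&1/t\end{pmatrix}=\begin{pmatrix}1&0\\1/t-1&1\end{pmatrix}\begin{pmatrix}1&1\\0&1\end{pmatrix}\begin{pmatrix}1&0\\t-1&1\end{pmatrix}\begin{pmatrix}1&-1/t\\0&1\end{pmatrix}.$$

We can therefore fix $m$ with the following property. For $Z_0\in SL_d(\mathbb Q)$ and a rational diagonal $\Delta$ of determinant one,

$$\Delta Z_0=L_mU_m\cdots L_1U_1,\tag{7}$$

where the $L_j$ and $U_j$ are rational lower and upper unitriangular matrices. For fixed $Z_0$, their entries are $O(\max(\|\Delta\|,\|\Delta^{-1}\|)^d)$.

Modes will be *ordinary* or *special*. One ordinary mode is called $0$. Special modes are *plain*, *reversing* or *twins*, and each labels exactly one edge of the following directed graph.

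- A *link* is an edge labelled by a word of $K$ ordinary modes. The common length $K$ and the words are chosen in Section 6.
- A *block* is a path consisting of a link, a reversing mode, a link and a plain mode.
- A *gate* consists of two paths, its *branches*, with the same endpoints. Each branch consists of one member of a pair of twins, followed by $2m$ blocks.
- The main cycle consists of a plain mode $\star$, a link, gate 1, a link, gate 2, …, gate $q$, and a link returning to the start of $\star$.
- From a source vertex, a path consisting of the word $0^{K_0}$, a link and a plain mode leads to the end of gate $q$.

Every vertex other than the source is an endpoint of exactly one link. A word is *legal* if it labels a path from the source to the start of $\star$. Its length depends only on the number of rounds of the main cycle. The number of special modes depends only on $n$.

### 4.2 The Model System

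Let $\sigma_j=2^{j-n}$ for $1\le j\le n-1$, and let $\sigma_0\le\sigma_1/2$ be a power of two. Put $S=\operatorname{diag}(\sigma_j)$ and

$$D(a,b)=(Sa,S^{-1}b).$$

This matrix has the form (3), with $A=2S(I+S^2)^{-1}$ and $G=Q=(I-S^2)(I+S^2)^{-1}\succ0$.

For distinct basis vectors $v,v'$, the *root* $v\to v'$ is the infinitesimally symplectic matrix that sends $v$ to $v'$ and has at most one other nonzero entry, equal to $\pm1$. Roots that agree up to sign are identified. Conjugation by $D$ multiplies a root by its *multiplier*, which is the eigenvalue of $v'$ divided by that of $v$. Every multiplier is at least $2$ or at most $1/2$.

Let $W=\operatorname{span}(s_j,r_j:j\ge1)$. A root with $v,v'\in W$ is *inner*. Inner multipliers lie in $[\Lambda^{-1},\Lambda]$, where $\Lambda=\sigma_1^{-2}$. Let $\mathcal X$ be the finite set of combinations of inner roots with coefficients in $\Lambda^{-1}\mathbb Z\cap[-\Lambda,\Lambda]$.

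A *label* is a vector $\ell\in[-1,1]^3\times\{0\}\subset\mathbb R^{n-1}$. Put $v_\ell=\sum_{j\ge1}\ell_j(s_j-r_j/2)$, and define

$$N_\ell s_0=v_\ell,\qquad N_\ell r_0=0,\qquad N_\ell z=-\omega(v_\ell,z)r_0\quad(z\in W).$$

Then $N_\ell$ is a combination of roots $s_0\to v$, its square is zero, and $h_\ell=I-\delta N_\ell$ is symplectic.

Let $\Omega$ reverse the order of the coordinates $2,\dots,n-1$, in both $a$ and $b$. We use the same symbol for its action on $\mathbb R^d$. Let $\gamma$ be the symplectic shear that sends $s_0$ to $s_0-\tau r_1$, sends $s_1$ to $s_1-\tau r_0$, and fixes the other basis vectors. The modes of the model are as follows.

| Mode | Matrix $\Phi$ |
|---|---|
| ordinary | $D\,e^{\delta X}h_\ell$ |
| plain | $Dh_\ell$ |
| reversing | $\Omega Dh_\ell$ |
| pair of twins | $Dh_\ell$ and $D\gamma h_\ell$ |

There is one ordinary mode for each $X\in\mathcal X$ and each $\ell_1\in(\sigma_0/\sigma_1)\mathbb Z\cap[-1,1]$. Special modes have $\ell_1=0$. Twins share their label, and all other labels are distinct. Only $O(1/\sigma_0)$ labels are needed, so we can place the pairs $(\ell_2,\ell_3)$ on a grid in such a way that

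$$|\ell-\ell'|\ge c_0\sqrt{\sigma_0}\quad\text{for distinct labels},\tag{8}$$

where $c_0>0$ depends only on $n$. Mode $0$ has $X=0$ and $\ell=0$, so its matrix is $D$.

The terminal weight is defined by

$$\operatorname{graph}Q_f=h_{\ell_\star}^{-1}\gamma^{-1}\big(\operatorname{span}(s_0,s_1)\oplus\{\bar b=\tau H\bar a\}\big).\tag{9}$$

All mode matrices are close to $D$ or $\Omega D$, and $Q_f$ is close to $I$. With $B_i=I$ they define a system with positive definite weights. We take $\mathcal U$ small enough that all $A_i$ and $B_i$ remain invertible.

### 4.3 Forcing the Optimal Mode

A pair $(\xi,Y)$ will represent the Lagrangian subspace $\{b=Ya\}$ together with its line on which $a$ is proportional to $(1,\xi)$. Let $*$ denote the indices $1,\dots,n-1$. Define the compact set $\mathcal K$ by

$$|\xi|\le2\delta,\qquad|Y_{00}|\le2\delta^2,\qquad|Y_{*0}|\le\delta,\qquad\|Y_{**}\|\le C_1\delta,$$

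where $C_1=4\max_{X\in\mathcal X}\|X\|$, with norms taken in the coordinates $(a,b)$.

**Lemma 4.** Consider a system in $\mathcal U$. Suppose that the line through the endpoint of the extremal of $w$ from $x\neq 0$, together with $\operatorname{graph}Q_f$, belongs to $\mathcal K$. Let $w'$ have the same length as $w$. If the first modes at which $w$ and $w'$ differ have different labels, then $J_{w'}(x)>J_w(x)$.

*Proof.* By Lemma 2, it suffices to prove two statements:

1. Each $\Phi_i^{-1}$ maps $\mathcal K$ into its interior.
2. The bound (5) is positive for $(\xi,Y)\in\Phi_i^{-1}\mathcal K$ and $(\xi',Y')\in\Phi_{i'}^{-1}\mathcal K$ whenever $i,i'$ have different labels.

Both are open conditions, so we may work in the model with $\tau=0$. Below, $C$ denotes constants depending only on $n$, while the $O(\cdot)$ terms may depend on $\sigma_0$.

The matrix $\Omega$ preserves $\mathcal K$. The matrix $D^{-1}$ replaces $Y$ by $SYS$ and $\xi_j$ by $\sigma_0\xi_j/\sigma_j$. The matrix $e^{-\delta X}$ fixes $a_0,b_0$ and is $I+O(\delta)$ on $W$. It therefore changes $\xi$ and $Y_{*0}$ by $O(\delta^2)$, changes $Y_{00}$ by $O(\delta^3)$, and changes $Y_{**}$ by at most $\delta\|X\|+O(\delta^2)$. After these maps the pair $(\tilde\xi,\tilde Y)$ satisfies

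$$|\tilde\xi|,\ |\tilde Y_{*0}|\le C\sigma_0\delta+O(\delta^2),\qquad|\tilde Y_{00}|\le C\sigma_0^2\delta^2+O(\delta^3),\qquad\|\tilde Y_{**}\|\le\tfrac12C_1\delta+O(\delta^2).$$

Finally, $h_\ell^{-1}$ produces the pair given by $\xi=\tilde\xi+\delta\ell$ and

$$Y[(1,\eta)]=\tilde Y[(1,\eta-\delta\ell)]+\tfrac12\big(|\eta-\delta\ell|^2-|\eta|^2\big)\quad\text{for all }\eta.\tag{10}$$

The leading terms of $|\xi|$, $|Y_{00}|$ and $|Y_{*0}|$ are $\delta|\ell|$, $\delta^2|\ell|^2/2$ and $\delta|\ell|/2$. Since $|\ell|\le\sqrt3$, statement 1 follows.

For statement 2, put $\mu=|\ell-\ell'|$ and $a=(1,\xi)$. By (8) we may assume $\mu\ge\sigma_0$. Formula (10) and the preceding bounds give

$$a^Tv\ge\delta^2(\mu^2/2-C\sigma_0\mu)+O(\delta^3),\qquad|v|\le\delta(\mu/2+C\sigma_0)+O(\delta^2).$$

Hence $a^Tv-|v|^2\ge\delta^2(\mu^2/4-C\sigma_0\mu)+O(\delta^3)$. By (8), this is positive when $\sigma_0$ and then $\delta$ are small. ∎

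### 4.4 Steering Flags

A *flag* is a chain of isotropic subspaces of dimensions $1,\dots,n$. We specify it by an ordered basis, and we need the four coordinate flags

$$\mathcal S=(s_0,\dots,s_{n-1}),\qquad\mathcal R=(r_0,\dots,r_{n-1}),$$

$$\mathcal M=(s_0,r_1,\dots,r_{n-1}),\qquad\mathcal N=(r_1,r_0,s_2,\dots,s_{n-1}).$$

Near a coordinate flag $\mathcal C$ we use the usual chart $y\mapsto e^y\mathcal C$, where $y$ is a combination of the roots that do not fix $\mathcal C$. Diagonal matrices act diagonally on the coefficients of $y$, and $D$ acts by the multipliers. The coordinates of the four charts are as follows.

- At $\mathcal S$ they are the roots with multiplier greater than one. At $\mathcal R$ they are the roots with multiplier less than one.
- At $\mathcal M$ they are the inner roots with multiplier less than one, and the roots $s_0\to v$, which have multiplier greater than one.
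- At $\mathcal N$ they are half of the inner roots, the root $s_0\to s_1$ with multiplier $\sigma_1/\sigma_0$, and certain roots $r_0\to v$, which have multiplier less than one.

Let $\mathcal B_{\mathcal N}$ be the box at $\mathcal N$ in which all coordinates have modulus at most $\delta$. Let $\mathcal B_{\mathcal M}$ be the box at $\mathcal M$ with bound $\delta$ on the inner coordinates and $4\delta$ on the others.

**Lemma 5.** For a system in $\mathcal U$, every flag of $\mathcal B_{\mathcal N}$ is mapped into $\mathcal B_{\mathcal N}$ by some ordinary $\Phi_i$. Every flag of $\mathcal B_{\mathcal M}$ is mapped into $\mathcal B_{\mathcal M}$ by some ordinary $\Phi_i^{-1}$.

*Proof.* By compactness, it suffices to reach the interiors of the boxes in the model. Let $\operatorname{pr}$ be the projection onto the roots of the chart. For $y=O(\delta)$, an ordinary mode and its inverse act by

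$$y\mapsto D\big(y+\delta\operatorname{pr}(X-N_\ell)\big)D^{-1}+O(\delta^2),\qquad y\mapsto D^{-1}yD-\delta\operatorname{pr}(X-N_\ell)+O(\delta^2).$$

At $\mathcal N$, the projection of $N_\ell$ is $\ell_1$ times the root $s_0\to s_1$. Choose $X$ to cancel the inner coordinates within $\delta/(2\Lambda)$, and $\ell_1$ to cancel that last coordinate within $\delta\sigma_0/(2\sigma_1)$. All coordinates of the image are then at most $\delta/2+O(\delta^2)$.

At $\mathcal M$, the inner coordinates of $D^{-1}yD$ are at most $\Lambda\delta$, and $X$ can cancel them within $\delta/2$. The other coordinates of the image are at most $2\delta+\delta+O(\delta^2)$. ∎

## 5 Frames along the Graph

For flags $\mathcal F=e^y\mathcal S$ and $\mathcal G=e^ye^{y'}\mathcal R$, with $y$ and $y'$ small coordinates at $\mathcal S$ and $\mathcal R$, put $[\mathcal F,\mathcal G]=e^ye^{y'}$. This symplectic matrix sends $(\mathcal S,\mathcal R)$ to $(\mathcal F,\mathcal G)$, and it is rational if the flags are. Any other symplectic matrix with this property differs from it by a diagonal factor on the right.

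After choosing $\sigma_0$, fix small balls around $\mathcal S$ and $\mathcal R$ in their charts. For small $\delta$ and $\mathcal U$, the following statements hold for every ordinary mode $i$ and all $\mathcal F,\mathcal G$ in the respective balls.

- $\Phi_i^{-1}$ maps the first ball into itself and $\Phi_i$ maps the second into itself, with Lipschitz constants at most $3/4$.
- The diagonal matrix
$$[\mathcal F,\Phi_i\mathcal G]^{-1}\,\Phi_i\,[\Phi_i^{-1}\mathcal F,\mathcal G]\tag{11}$$
has entries within a factor $2^{\varepsilon}$ of those of $D$.
- $[\mathcal F,\mathcal G]^{-1}$ maps $\mathcal B_{\mathcal M}$ and $\mathcal B_{\mathcal N}$ into fixed compact subsets of their charts.

A right-infinite ordinary word $w$ thus has a limit flag $\mathcal S_w=\lim_t\Phi_{w_0}^{-1}\cdots\Phi_{w_t}^{-1}\mathcal S$. A left-infinite one has a limit flag $\mathcal R_w=\lim_t\Phi_{w_{-1}}\cdots\Phi_{w_{-t}}\mathcal R$.

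**Definition 2.** A *frame* is a matrix $[\mathcal F,\mathcal G]$, with flags in the two balls, multiplied on the right by a positive diagonal symplectic matrix. A frame $f$ is an *exit frame* if $f\mathcal S=\mathcal S_w$ for some ordinary word $w$. It is an *entry frame* if $f\mathcal R=\mathcal R_w$ for some ordinary word $w$.

Every symplectic matrix close enough to the identity is a frame. Exit frames will be attached to the ends of special edges, and entry frames to their starts.

**Lemma 6.** The following hold for every system in $\mathcal U$.

(a) If $\mathcal G\in\mathcal B_{\mathcal N}$, there is an ordinary word $w$ such that $(\mathcal S_w,\mathcal G)$ is the image of $(\mathcal S,\mathcal N)$ under a symplectic matrix.

(b) If $f$ is a frame and $f\mathcal M\in\mathcal B_{\mathcal M}$, there is an entry frame $fg$ with $g\in\mathcal P$ and $\pi(g)$ positive diagonal.

(c) Let $\Pi'$ be an isotropic plane containing the first line of $\mathcal S_w$. If $(\mathcal S_w,\Pi')$ is close to $(\mathcal S,\Pi)$, there is a frame $f$ with $f\mathcal S=\mathcal S_w$ and $f\Pi=\Pi'$. It can be chosen to tend to the identity as $(\mathcal S_w,\Pi')\to(\mathcal S,\Pi)$.

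*Proof.* (a) Lemma 5 gives a word $w$ along which the forward images of $\mathcal G$ stay in $\mathcal B_{\mathcal N}$. Express these images in the frames determined by the forward images of $(\mathcal S_w,\mathcal R)$. Their coordinates at $\mathcal N$ stay bounded and evolve by the diagonal matrices (11). A coordinate with multiplier greater than one grows by a factor of at least $2^{1-2\varepsilon}$ at each step, so it must vanish. Hence $[\mathcal S_w,\mathcal R]^{-1}\mathcal G=e^y\mathcal N$, where $y$ involves only roots with multiplier less than one. Such roots fix $\mathcal S$, so $[\mathcal S_w,\mathcal R]e^y$ is the required matrix.

(b) Lemma 5 gives a left-infinite word $w$ along which the backward images of $f\mathcal M$ stay in $\mathcal B_{\mathcal M}$. Put $\hat f=[f\mathcal S,\mathcal R_w]$. The argument of (a), run backwards, shows that the inner coordinates of $\hat f^{-1}f\mathcal M$ vanish. The first line of this flag is spanned by $s_0$, so its other coordinates vanish as well. Thus $g=f^{-1}\hat f$ fixes both $\mathcal S$ and $\mathcal M$.

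It follows that $g$ preserves $\Pi$ and the opposite reduced flags $(s_2,\dots,s_{n-1})$ and $(r_2,\dots,r_{n-1})$. Its action on the quotient is therefore diagonal. The entries are positive, because $g$ is a positive diagonal matrix times a unipotent matrix fixing $\mathcal S$.

(c) The plane $[\mathcal S_w,\mathcal R]^{-1}\Pi'$ is spanned by $s_0$ and a vector of $W$ close to $r_1$. The inner roots $r_1\to v$ fix $\mathcal S$ and move the line of $r_1$ in every direction of $W$. The inverse function theorem gives the claim. ∎

The next lemma holds throughout $\mathcal U$, with no perturbation.

**Lemma 7.** For every system in $\mathcal U$, one can attach an entry frame $f_j^-$ to the start and an exit frame $f_j^+$ to the end of each special edge $j$, with one frame per vertex, so that the following hold.

1. The matrix $g_j=(f_j^+)^{-1}\Phi_jf_j^-$ belongs to $\mathcal P$. Its image $\pi(g_j)$ is positive diagonal for a plain mode, is $\Omega$ times a positive diagonal matrix for a reversing mode, and has positive determinant for a twin.
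2. We have $\operatorname{graph}Q_f=f_\star^-g_fL_*$ for some $g_f\in\mathcal P$. This subspace, together with the line through $f_\star^-g_fs_0$, lies in the interior of $\mathcal K$.

*Proof.* Here "close" means arbitrarily close, for fixed $\tau$, once $K_0$ is large and $\mathcal U$ is small. Write $h$ for the model matrix $h_\ell$ of the mode considered, and $\mathcal S_0$ for the limit flag of the word $000\cdots$. The flag $\mathcal S_0$ is close to $\mathcal S$. The flag $h^{-1}\mathcal M$ is interior to $\mathcal B_{\mathcal M}$, so Lemma 6(b) applies to every symplectic matrix close to $h^{-1}$.

*Plain and reversing modes other than $\star$.* Take $f_j^+=[\mathcal S_0,\mathcal R]$. This choice is consistent at vertices where edges merge. The matrix $\Phi_j^{-1}f_j^+D$, or $\Phi_j^{-1}f_j^+\Omega D$ in the reversing case, is close to $h^{-1}$. Lemma 6(b) turns it into the required $f_j^-$.

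*Twins.* Let $i,i'$ be twins with model matrices $Dh$ and $D\gamma h$. Put $\mathcal G=\Phi_{i'}^{-1}\mathcal S_0$. In the model,

$$\Phi_0^{K_0}\Phi_i\mathcal G=D^{K_0+1}(s_0+\tau r_1,\ s_1+\tau r_0,\ s_2,\dots,s_{n-1}),$$

which tends to $\mathcal N$ as $K_0\to\infty$. We may thus assume that $\Phi_0^{K_0}\Phi_i\mathcal G\in\mathcal B_{\mathcal N}$ throughout $\mathcal U$. Take the word supplied by Lemma 6(a), prefix it by $0^{K_0}$, and call the result $w$. Put $\mathcal F=\Phi_i^{-1}\mathcal S_w$.

The pair $(\mathcal F,\mathcal G)$ is a symplectic image of $(\mathcal S,\mathcal N)$. The first lines of $\mathcal S$ and $\mathcal N$ span $\Pi$, and their Lagrangian subspaces both reduce to $\{\bar b=0\}$. Therefore the first lines of $\mathcal F$ and $\mathcal G$ span an isotropic plane $\Pi'$, and their Lagrangian subspaces have the same reduction by $\Pi'$.

Because of the prefix, $\mathcal S_w$ is close to $\mathcal S$. The two first lines are thus close to those of $h^{-1}s_0$ and $h^{-1}(s_0+\tau r_1)$. Hence both $\Phi_i\Pi'$ and $\Phi_{i'}\Pi'$ are close to $\Pi$. Lemma 6(c), applied to $(\mathcal S_w,\Phi_i\Pi')$ and $(\mathcal S_0,\Phi_{i'}\Pi')$, gives exit frames $f_i^+$ and $f_{i'}^+$ close to the identity.

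Put $f=\Phi_i^{-1}f_i^+D$. This matrix is close to $h^{-1}$, and $(f_i^+)^{-1}\Phi_if=D$. The matrix $(f_{i'}^+)^{-1}\Phi_{i'}f$ preserves $\Pi$. Its action on the quotient is close to that of $D$, and it preserves $\{\bar b=0\}$ by the equality of reductions. Multiplying $f_{i'}^+$ on the right by a small symplectic shear $(\bar a,\bar b)\mapsto(\bar a+\Gamma\bar b,\bar b)$ makes this action block diagonal. The shear fixes $\mathcal S$ and $\Pi$, so $f_{i'}^+$ remains an exit frame. Applying Lemma 6(b) to $f$ gives the common entry frame.

*The mode $\star$.* Let $z$ span the first line of $\Phi_\star^{-1}\mathcal S_0$. In the model $z=h^{-1}s_0$. By (9), the functional $\omega(z,\cdot)$ is then nonzero on $\operatorname{graph}Q_f$ and vanishes at its element $h^{-1}(s_0+\tau r_1)$. For a system in $\mathcal U$ we can therefore choose $z'\in\operatorname{graph}Q_f$ close to this element with $\omega(z,z')=0$.

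The plane $\Pi'=\operatorname{span}(z,z')$ meets $\operatorname{graph}Q_f$ exactly in the line of $z'$. Obtain $f_\star^+$ from Lemma 6(c) for $(\mathcal S_0,\Phi_\star\Pi')$, and put $f=\Phi_\star^{-1}f_\star^+D$. The reduction of $f^{-1}\operatorname{graph}Q_f$ is close to the graph of $\tau H$, so it is the graph of a matrix congruent to $H$. Lemma 6(b) preserves this property, and $g_f$ exists by the observation preceding Lemma 3.

Finally, for small $\tau$ the line of $z'$ and $\operatorname{graph}Q_f$ are near the image under $h^{-1}$ of the pair $(\xi,Y)=(0,0)$. By (10), this image is interior to $\mathcal K$. ∎

The vertex following the initial word $0^{K_0}$ also needs an exit frame. Let $\mathcal V$ be the flag with basis $(x,\lambda)=(0,e_j)$, $j=0,\dots,n-1$. Since $(0,e_j)=s_j/2+r_j$, the flag $\Phi_0^{K_0}\mathcal V$ is close to $\mathcal R$. We attach the exit frame $[\mathcal S_0,\Phi_0^{K_0}\mathcal V]$ to this vertex. Every link now leads from an exit frame to an entry frame.

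**Lemma 8.** Consider a rational system in $\mathcal U$, an exit frame $f^+$ and an entry frame $f^-$. There are ordinary words $w(K)$ of length $K$ and rational frames $f_K^\pm\to f^\pm$ such that

$$(f_K^-)^{-1}\Phi_{w(K)}f_K^+$$

is positive diagonal, with entries within a factor $O(2^{\varepsilon K})$ of those of $D^K$. If $f^+\mathcal R$ is rational, we may require $f_K^+\mathcal R=f^+\mathcal R$.

*Proof.* Write $f^+\mathcal S=\mathcal S_{w^+}$ and $f^-\mathcal R=\mathcal R_{w^-}$. Let $w(K)$ consist of the first $\lfloor K/2\rfloor$ modes of $w^+$ followed by the last $\lceil K/2\rceil$ modes of $w^-$. Choose rational flags $\mathcal F_K\to f^-\mathcal S$ and $\mathcal G_K\to f^+\mathcal R$ in the two balls, the latter constant if $f^+\mathcal R$ is rational. By contraction,

$$\Phi_{w(K)}^{-1}\mathcal F_K\to f^+\mathcal S,\qquad\Phi_{w(K)}\mathcal G_K\to f^-\mathcal R.$$

Between the rational frames $[\Phi_{w(K)}^{-1}\mathcal F_K,\mathcal G_K]$ and $[\mathcal F_K,\Phi_{w(K)}\mathcal G_K]$, the word acts as a product of $K$ matrices (11). Multiply these frames by convergent rational positive diagonal symplectic factors so that they tend to $f^+$ and $f^-$. ∎

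## 6 Complexity of the Value Function

We now write the matrices $O_i$ into the gates. These matrices are far from the identity, whereas the permitted perturbation is arbitrarily small. The blocks bridge this gap by amplifying the perturbation exponentially.

**Lemma 9.** Every nonempty open subset of $\mathcal U$ contains a rational system for which the links, rational symplectic matrices $f,f'$, and $T\in GL_d(\mathbb Q)$ can be chosen with the following properties.

1. We have $f\{a=0\}=\{x=0\}$ and $f'L_*=\operatorname{graph}Q_f$. The latter subspace, together with the line through $f's_0$, is interior to $\mathcal K$.
2. For every legal word $w$, the matrix $g_w=f'^{-1}\Phi_wf$ belongs to $\mathcal P$, and
$$\pi(g_w)=\kappa_w\,O_{i_l}\cdots O_{i_1}T.$$
Here $i_1,\dots,i_l$ are the successive gates at which $w$ takes the first branch, and $\kappa_w$ is a product of fixed positive rational numbers, one for each branch taken.

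*Proof.* Start from a rational system in the given open set, and apply Lemma 7. Replace $g_j$ and $g_f$ by close rational elements $\tilde g_j,\tilde g_f\in\mathcal P$, retaining the stated forms of the $\pi(g_j)$. These approximations are fixed before $K$ is chosen.

Apply Lemma 8 to every link. This replaces the frame at each vertex by a rational frame, unambiguously because the vertex belongs to only one link. Keep the ordinary modes, and redefine the special modes and the terminal weight by

$$\Phi_j=f_{j,K}^+\,\tilde g_j\,(f_{j,K}^-)^{-1},\qquad\operatorname{graph}Q_f=f_{\star,K}^-\,\tilde g_fL_*.\tag{12}$$

For good enough approximations and large $K$, this defines a rational system in the given open set. The same remains true after further rational changes of the $\pi(\tilde g_j)$ that tend to zero as $K\to\infty$.

Put $f'=f_{\star,K}^-\tilde g_f$. Let $f$ be $\Phi_0^{-K_0}$ times the frame at the start of the first link. By the last sentence of Lemma 8 we can keep $f\mathcal R=\mathcal V$, and statement 1 follows. Attach $f$ to the source. Every edge now acts between the frames at its endpoints by an element of $\mathcal P$. We call the image of this element under $\pi$ the *reduced matrix* of the edge.

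Put $T_f=\pi(\tilde g_f)$. We shall make the reduced matrix of each branch a positive rational multiple of a target $O$. The target is $T_fO_iT_f^{-1}$ for the first branch of gate $i$, and $I$ for the second. Statement 2 then follows, with $T$ equal to $T_f^{-1}$ times the reduced matrix of the shortest legal word.

Consider a block. Let $F,F'$ be the reduced matrices of its links, and let $\Omega E$ and $E'$ be those of its reversing and plain modes. The matrices $F,F',E,E'$ are positive diagonal. Given a rational upper unitriangular $U$, replace $\Omega E$ by

$$\Omega E\,(FUF^{-1}).$$

For $i<j$ we have $F_{ii}/F_{jj}=O(2^{-(1-2\varepsilon)K})$. Since $\varepsilon\le1/8$, the change tends to zero provided that

$$\|U\|=O(2^{K/2}).\tag{13}$$

The reduced matrix of the block becomes $E'F'\Omega EFU$. The numbers $\sigma_2,\dots,\sigma_{n-1}$ form a geometric progression, so this matrix equals

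$$(\sigma_2\sigma_{n-1})^K\,\Omega\Delta'U.$$

Here $\Delta'$ is rational, positive diagonal and independent of $U$, and $\|\Delta'^{\pm1}\|=O(2^{2\varepsilon K})$.

Now multiply the $2m$ blocks of a branch. Conjugation by $\Omega$ exchanges upper and lower triangular matrices. After moving the diagonal factors to the left, the reduced matrix of the branch is a positive rational multiple of

$$\Delta\,L_mU_m\cdots L_1U_1\,C_0.\tag{14}$$

In this product $C_0$ is the fixed reduced matrix of the twin, and $\Delta$ is positive diagonal with $\|\Delta^{\pm1}\|=O(2^{4m\varepsilon K})$. The unitriangular factors can be chosen freely. They differ from the matrices $U$ of the blocks by conjugation with diagonal matrices obeying the same bound, and possibly with $\Omega$.

Write $OC_0^{-1}=\Delta_0Z_0$, with $\Delta_0$ rational positive diagonal and $Z_0\in SL_d(\mathbb Q)$. Both are independent of $K$. The $d$-th powers of positive rationals are dense in the positive reals. Changing one entry of the last $E'$ by a rational factor tending to one, we can therefore make $t=\det(\Delta\Delta_0^{-1})^{1/d}$ rational. By (7), choose

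$$L_mU_m\cdots L_1U_1=(t\Delta^{-1}\Delta_0)Z_0.$$

Then (14) equals $tO$. The corresponding matrices $U$ have norm $O(2^{c_1\varepsilon K})$, where $c_1$ depends only on $d$ and $m$. We fix $\varepsilon\le1/(2c_1)$ at the outset, and (13) holds. Different branches use different special modes, so all branches can be treated independently. ∎

**Theorem 1.** For every $n\ge6$ there are an integer $M$ and a nonempty open set $\mathcal U$ of systems with $n$ states, $n$ inputs and $M$ modes, with all $A_i$ and $B_i$ invertible, such that the rational systems for which Problem 1 is NP-complete are dense in $\mathcal U$. For a dense set of these systems, it is also NP-hard to compute $V_N(x)$ within $2^{-k}$, with $N$ and $k$ given in unary.

*Proof.* Fix a system from Lemma 9. Given a Boolean formula, compute $L$ and $y^0$ as in Section 2. Let $N$ be the length of a legal word with $L$ rounds. This length is linear in $L$.

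By Lemma 3, the extremal of every legal word from $x(0)$ ends on the line through $f's_0$. The linear map from the initial state to the endpoint of the extremal changes norms by a factor between $C^{-N}$ and $C^N$, where $C$ depends only on the system. By the interior condition in Lemma 9, there is thus a constant $c_2$ such that Lemma 4 applies to all legal words of length $N$ from $x(y)$ whenever $|y|\le2^{-c_2N}$.

Choose $y=\nu T^{-1}y^0$ in this range, where $\nu$ is a power of two with polynomially many digits.

Every optimal word from $x(y)$ is legal. Indeed, suppose $w'$ is not legal, and take a legal word $w$ of length $N$ having the longest possible common prefix with $w'$. The first modes at which they differ are not a pair of twins, since otherwise $w$ could take the other branch and lengthen the common prefix. These modes therefore have different labels, and Lemma 4 gives $J_{w'}(x(y))>J_w(x(y))$.

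Lemmas 3 and 9 now yield

$$V_N(x(y))-c(y)=\min_{w\text{ legal},\ |w|=N}\ \kappa_w^2\nu^2\,H[O_{i_l}\cdots O_{i_1}y^0].\tag{15}$$

Every sequence of at most $L$ indices occurs on the right, by taking at most one first branch in each round. By (2) and Lemma 1, the right side is negative if the formula is satisfiable and positive otherwise. The data $N$, $x(y)$ and $c(y)$ are computable in polynomial time, so Problem 1 is NP-complete.

Finally, $\kappa_w\ge2^{-O(N)}$, so the modulus of (15) is at least $\nu^22^{-O(N)}$. Polynomially many digits of $V_N(x(y))$ therefore determine its sign. ∎

**Remark 1.** Every open dense set of systems of this size contains one of the systems of Theorem 1. The same is true of every set of full measure that is open, such as the complement of a proper algebraic subset. Since each hard system is fixed, offline computation does not help either: its Problem 1 has no circuits of polynomial size unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

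The hard systems constructed so far are rational, hence countable. The next theorem shows that their difficulty passes to a residual subset of $\mathcal U$.

**Theorem 2.** Let $\mathcal U$ be as in Theorem 1. If $\mathrm P\ne\mathrm{NP}$, then the polynomially solvable systems form a meagre subset of $\mathcal U$.

*Proof.* There are countably many pairs consisting of an oracle machine and a polynomial time bound with integer coefficients. It suffices to show that the set $\mathcal E\subset\mathcal U$ of systems solved by one such pair is nowhere dense.

Suppose not. Then the closure of $\mathcal E$ contains a rational system $\Sigma_0$ for which the approximation problem of Theorem 1 is NP-hard. Choose $\Sigma_l\in\mathcal E$ converging to $\Sigma_0$. Run the machine with the oracle that answers query $j$ by rounding the entries of $\Sigma_0$ to the nearest multiple of $2^{-j}$. This oracle is computable in polynomial time, and its error is at most $2^{-j-1}$.

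For a given input, only finitely many queries are possible within the time bound. The answers to these queries are valid for $\Sigma_l$ when $l$ is large. The machine therefore halts within the bound, and its output is within $2^{-k}$ of the optimal cost of $\Sigma_l$ for all large $l$. Since $V_N(x)$ is continuous in the system, the output is within $2^{-k}$ of the optimal cost of $\Sigma_0$. This gives $\mathrm P=\mathrm{NP}$. ∎

**Remark 2.** These results are consistent with the exponential convergence of the value functions in [1, 2]. For a fixed tolerance a bounded horizon suffices, whereas the gap in (15) is exponentially small.

## 7 Examples

Following [1], a subset of $\mathcal H_N=\{P_w:|w|=N\}$ is *equivalent* if it defines the same value function. Exact pruning replaces $\mathcal H_N$ by such a subset. For this method, Lemma 2 gives an unconditional lower bound that applies already to second-order systems.

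**Theorem 3.** For all $n\ge2$, $p\ge1$ and $M\ge2$, there is a nonempty open set of systems for which, at every horizon $N$, the minimum equivalent subset of $\mathcal H_N$ has $M^N$ elements.

*Proof.* Choose distinct unit vectors $c_1,\dots,c_M$ at angles less than $\pi/6$ from $e_0$. Put

$$Q_i=2I-c_ic_i^T,\qquad A_i=\eta^2c_ic_i^T+\eta(I-c_ic_i^T),\qquad B_i=0,\qquad R_i=I,\qquad Q_f=I.$$

Let $\mathcal K'$ consist of the pairs $(x,P)$ in which $x$ is a unit vector at angle at most $\pi/6$ from $e_0$, and $I/2\preceq P\preceq3I$. One backward step of an extremal in mode $i$ sends $(x,P)$ to

$$\big(A_i^{-1}(I+G_iP)x,\ \rho_i(P)\big),$$

after which we normalize the first component.

Since $c_i^Tx\ge1/2$, this map converges uniformly on $\mathcal K'$ to the interior point $(c_i,Q_i)$ as $\eta\to0$. At the limit points, for $j\ne i$, the bound (4) equals

$$c_i^T(Q_i^{-1}-Q_j^{-1})c_i=\tfrac12\big(1-(c_i^Tc_j)^2\big)>0.$$

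Fix a small $\eta>0$. Every backward step then maps $\mathcal K'$ into its interior, and (4) is positive between the images under distinct modes. By compactness, both properties hold on a neighborhood of this system in which all the data, including the $B_i$, vary.

For a system in this neighborhood and any word $w$, run the extremal backwards from $x_N=e_0$. By Lemma 2, $w$ is the unique optimal word at the resulting initial state. Hence the matrices $P_w$ are distinct and none can be discarded. ∎

In particular, suppose a second-order single-input problem with at least two modes is drawn from a distribution with an everywhere positive density on the space of systems. With positive probability, exact pruning removes no matrix at any horizon.

## 8 Conclusion

This paper gives a negative answer to the question of generic solvability of the DLQRS problem in two senses. Exact pruning removes nothing on open sets of systems in every dimension $n\ge2$. For $n=p\ge6$ and a suitable fixed number of modes, there is an open set in which NP-complete systems are dense and, unless P = NP, a Baire generic system is not polynomially solvable by any algorithm. It remains open whether the latter phenomenon occurs with two modes, with a single input, or in lower dimension, and whether Lebesgue almost every system is polynomially solvable by a method other than pruning.
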